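# A single-contraction proof of local Lipschitz stability of optimal controls for the steady-state Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Velocity tracking for the steady-state Navier-Stokes equations is studied in a bounded $C^2$-domain of dimension at most three, with convex pointwise control constraints obeying the usual smallness condition. Roubíček and Tröltzsch showed that a solution of the optimality system which satisfies a second-order coercivity condition persists under small $L^2$-perturbations, is locally unique, and depends on them in a Lipschitz way. A short proof of this theorem is given, with the same hypotheses and norms. Apart from linear theory, it consists of one application of Banach's fixed-point theorem to an explicit mapping.

**Key Words:** Navier-Stokes equations, flow control, second-order sufficient condition, Lipschitz stability, contraction principle.

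**AMS Subject Classification.** 49K40, 49K20, 35Q30, 76D55, 47H10

## 0 Introduction

How an optimal flow control reacts to small errors in the data is a basic question for both modelling and computation. For the steady-state Navier-Stokes system, Roubíček and Tröltzsch (2003), Theorem 3.4, proved local Lipschitz stability, assuming a smallness condition on the admissible forces and a second-order sufficient condition. The evolutionary system was treated by Wachsmuth (2005) and, for bang-bang controls, by Domínguez Corella, Jork, Nečasová and Simon (2024). For semilinear elliptic equations, see Malanowski and Tröltzsch (2000) and Qui and Wachsmuth (2017). A survey is given by Jork, Osmolovskii and Veliov (2024).

Our aim is a simpler proof of the theorem of Roubíček and Tröltzsch. The approaches known to us work on two levels. The original proof first solves a control-constrained linear-quadratic problem and estimates its solutions. It then passes to the nonlinear problem by the implicit function theorem of Robinson (1980) for generalized equations, having checked that the optimality mapping is $C^1$ between suitable spaces. Alternatively, one can first construct a smooth control-to-state mapping, as in Casas, Mateos and Raymond (2007), and then apply an abstract stability theorem to the reduced problem, as Qui and Wachsmuth (2017) do in the semilinear case.

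We show that one level is enough. The state and the adjoint state are updated by a fixed *linear* solution operator. The control is then updated by one projected gradient step, which uses the *new* adjoint state. If the states are given a small weight in the norm, the second-order condition makes this mapping a contraction. Existence, local uniqueness and the Lipschitz estimate follow together, directly in $W^{2,2}\times W^{2,2}\times L^2$. No implicit function theorem, auxiliary control problem, differentiability result or compactness argument is used. Besides Sobolev embeddings and Hilbert-space projections, the proof needs only the Lax-Milgram lemma, regularity for the linear Stokes system, and Banach's theorem.

The ingredients are not new. The contraction property of a projected gradient step is the classical device of Lions and Stampacchia (1967), and Dafermos (1988) and Yen (1995) used it for the sensitivity analysis of strongly monotone variational inequalities. Treating the nonlinear remainder as a further perturbation is the idea behind Robinson's proof. Simultaneous updates of state, adjoint state and control are known in numerical optimization as one-shot methods, see Gauger et al. (2012). What we add is their combination into one explicit contraction that proves the whole theorem.

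The paper is arranged as follows. Section 1 introduces the problem and the standard tools. Section 2 states the optimality conditions and studies one linear system. Section 3 contains the stability theorem and its two corollaries, on local optimality and on $L^r$-stability. The first corollary was stated without proof by Roubíček and Tröltzsch (2003). Their separate global result, which needs an additional restriction on the Reynolds number, is not treated here.

## 1 Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\le 3$, be a bounded domain of class $C^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and put

$$H:=L^2(\Omega;\mathbb R^n),\quad V:=\{v\in W^{1,2}_0(\Omega;\mathbb R^n);\ \operatorname{div}v=0\},\quad D:=V\cap W^{2,2}(\Omega;\mathbb R^n).$$

Here $\|v\|_V:=\|\nabla v\|$, the space $D$ carries the $W^{2,2}$-norm, and products of spaces carry the sum norm. We set $Y:=H^3$ and $Z:=D^2\times H$, and denote closed balls in these spaces by $B_Y$ and $B_Z$.

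For a perturbation $\varepsilon=(\varepsilon^q,\varepsilon^u,\varepsilon^f)\in Y$, consider

$$(\mathfrak P_\varepsilon)\quad\begin{cases}\text{Minimize}& J_\varepsilon(u,f):=\frac12\|u-u_{\rm d}\|^2+\frac\gamma2\|f\|^2-(\varepsilon^u,u)-(\varepsilon^f,f)\\[2pt] \text{subject to}& (u\cdot\nabla)u-\nu\Delta u+\nabla p=f+\varepsilon^q,\quad u\in V,\quad f\in\mathcal F_{\rm ad},\end{cases}$$

where $\mathcal F_{\rm ad}:=\{f\in H;\ f(x)\in S(x)\text{ a.e.}\}$. The state equation is meant in the weak sense (2.1a) below. Local solutions refer to the topology of $V\times H$. The unperturbed problem is $(\mathfrak P):=(\mathfrak P_0)$.

With $N_p$ denoting the norm of the embedding $W^{1,2}_0\subset L^p$ for the gradient norm, the hypotheses are

$$\nu>0,\qquad\gamma\ge0,\qquad u_{\rm d}\in H,\tag{1.1}$$

$$S:\Omega\rightrightarrows\mathbb R^n\ \text{ is measurable with closed convex values},\tag{1.2}$$

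$$\sup|S(x)|\le\rho(x),\qquad\rho\in L^r(\Omega)\ \text{ with }2\le r\le\infty,\qquad N_2N_4^2\|\rho\|<\nu^2.\tag{1.3}$$

In particular, $\mathcal F_{\rm ad}$ is closed and convex in $H$.

The form $b(u,y,v):=\int_\Omega((u\cdot\nabla)y)\cdot v\,{\rm d}x$ satisfies, for $u,y,v\in V$,

$$b(u,y,v)=-b(u,v,y),\qquad |b(u,y,v)|\le N_4^2\|u\|_V\|y\|_V\|v\|_V.\tag{1.4}$$

We abbreviate $G(u,w):=(\nabla u)^\top w-(u\cdot\nabla)w$, so that

$$(G(u,w),v)=b(v,u,w)+b(u,v,w).\tag{1.5}$$

As $W^{2,2}\subset L^\infty\cap W^{1,4}$ and $W^{1,2}\subset L^4$, Hölder's inequality gives

$$\big\|\,|\varphi|\,|\nabla\psi|\,\big\|+\big\|\,|\psi|\,|\nabla\varphi|\,\big\|\le C\|\varphi\|_D\|\psi\|_V.\tag{1.6}$$

Thus $(u\cdot\nabla)w$ and $G(u,w)$ are bounded bilinear mappings into $H$ whenever one argument ranges over $D$ and the other over $V$.

The only regularity result we use is the following one, which is trivial for $n=1$.

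**Theorem 1.1** (Cattabriga (1961); Galdi (1994), Chap. IV, Thm. 6.1) *Let $\Omega$ be as above, $s\in\{3/2,2\}$ and $g\in L^s(\Omega;\mathbb R^n)$. If $y\in V$ satisfies $\nu(\nabla y,\nabla v)=\int_\Omega g\cdot v\,{\rm d}x$ for all $v\in V$, then $y\in W^{2,s}(\Omega;\mathbb R^n)$ and $\|y\|_{W^{2,s}}\le C\|g\|_{L^s}$, with $C=C(\Omega,\nu,s)$.*

## 2 Optimality conditions of first and second order

The *optimality system* of $(\mathfrak P_\varepsilon)$ for a triple $z=(u,w,f)\in V^2\times H$ is

$$\nu(\nabla u,\nabla v)+b(u,u,v)=(f+\varepsilon^q,v)\qquad\forall v\in V,\tag{2.1a}$$

$$\nu(\nabla w,\nabla v)+(G(u,w),v)=(u_{\rm d}-u+\varepsilon^u,v)\qquad\forall v\in V,\tag{2.1b}$$

$$f\in\mathcal F_{\rm ad},\qquad(\gamma f-w-\varepsilon^f,\tilde f-f)\ge0\qquad\forall\tilde f\in\mathcal F_{\rm ad}.\tag{2.1c}$$

This is the perturbed inclusion (3.1) of Roubíček and Tröltzsch (2003), written out by components.

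From now on, $\bar z=(\bar u,\bar w,\bar f)$ is a fixed solution of (2.1) for $\varepsilon=0$. It belongs to $Z$ by the usual bootstrap. Indeed, $\bar u\in L^6$ gives $(\bar u\cdot\nabla)\bar u\in L^{3/2}$, so $\bar u\in W^{2,3/2}\subset W^{1,3}$ by Theorem 1.1. Hence $(\bar u\cdot\nabla)\bar u\in H$ and $\bar u\in D$. Then $G(\bar u,\bar w)\in H$ by (1.6), and so $\bar w\in D$.

The linearized state equation is described by the bounded bilinear form

$$a(y,v):=\nu(\nabla y,\nabla v)+b(\bar u,y,v)+b(y,\bar u,v),\qquad y,v\in V.$$

Taking $v=\bar u$ in (2.1a) gives $\nu\|\bar u\|_V\le N_2\|\rho\|$. By (1.3) and (1.4), therefore,

$$a(y,y)\ge\mu\|y\|_V^2,\qquad\mu:=\nu-N_2N_4^2\|\rho\|/\nu>0.\tag{2.2}$$

The second derivative of the Lagrange function with multiplier $w$ is the quadratic form

$$Q_w(y,k):=\|y\|^2+\gamma\|k\|^2+2b(y,y,w).$$

The next condition is (2.17)-(2.18) of Roubíček and Tröltzsch (2003).

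**Definition 2.1** *The triple $\bar z$ satisfies (SSC) if, for some $\delta>0$,*

$$Q_{\bar w}(y,k)\ge\delta\|k\|^2\tag{2.3}$$

*whenever $(y,k)\in V\times H$ and $a(y,v)=(k,v)$ for all $v\in V$.*

One lemma contains all the linear theory that we need.

**Lemma 2.2** *Assume (1.1)-(1.3). For every $(g,h)\in H^2$, the system*

$$a(y,v)=(g,v),\qquad a(v,\omega)=(h-y-G(y,\bar w),v)\qquad\forall v\in V\tag{2.4}$$

*has exactly one solution $(y,\omega)=:R(g,h)$ in $V^2$, and $R=(R_1,R_2)$ is a bounded linear operator from $H^2$ to $D^2$. If (SSC) holds, then the bounded operator $Ak:=\gamma k-R_2(k,0)$ on $H$ satisfies*

$$(Ak,k)\ge\delta\|k\|^2\qquad\forall k\in H.\tag{2.5}$$

**Proof.** By (2.2) and the Lax-Milgram lemma, the first equation has a unique solution, and $\|y\|_V\le C\|g\|$. It solves the Stokes system with the force $g-(\bar u\cdot\nabla)y-(y\cdot\nabla)\bar u$. Hence (1.6) and Theorem 1.1 give $\|y\|_D\le C\|g\|$.

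It follows that $\tilde h:=h-y-G(y,\bar w)$ satisfies $\|\tilde h\|\le C(\|g\|+\|h\|)$. The same two steps apply to the second equation, whose Stokes force is $\tilde h-G(\bar u,\omega)$. They give a unique $\omega$, with $\|\omega\|_D\le C\|\tilde h\|$.

Now let $(y,\omega)=R(k,0)$. Testing the first equation by $\omega$ and the second by $y$, and using (1.5), we find

$$(k,\omega)=a(y,\omega)=-\|y\|^2-2b(y,y,\bar w).$$

This is the familiar identity $(Ak,k)=Q_{\bar w}(y,k)$ for the reduced Hessian, and (2.3) gives (2.5). ∎

## 3 Local stability of $(\mathfrak P)$

We can now prove Theorem 3.4 of Roubíček and Tröltzsch (2003).

**Theorem 3.1** *Assume (1.1)-(1.3), and let $\bar z$ solve (2.1) for $\varepsilon=0$ and satisfy (SSC). Then there is $\ell>0$ and, for every sufficiently small $\rho_2>0$, a number $\rho_1>0$ with the following property. For each $\varepsilon\in B_Y(0,\rho_1)$, the system (2.1) has exactly one solution $z_\varepsilon=(u_\varepsilon,w_\varepsilon,f_\varepsilon)$ in $B_Z(\bar z,\rho_2)$, and*

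$$\|z_{\varepsilon_1}-z_{\varepsilon_2}\|_Z\le\ell\,\|\varepsilon_1-\varepsilon_2\|_Y\qquad\forall\varepsilon_1,\varepsilon_2\in B_Y(0,\rho_1).\tag{3.1}$$

**Proof.** *Step 1: the mapping.* Put $\tau:=\delta/\|A\|^2$. By (2.5),

$$\|k-\tau Ak\|^2\le(1-2\tau\delta+\tau^2\|A\|^2)\|k\|^2=(1-\tau\delta)\|k\|^2,$$

so that $\kappa:=\|I-\tau A\|<1$. Let $P$ be the projection of $H$ onto $\mathcal F_{\rm ad}$. For $z=(u,w,f)\in Z$, write $y:=u-\bar u$, $\omega:=w-\bar w$ and

$$e(z,\varepsilon):=R\big(\varepsilon^q-(y\cdot\nabla)y,\ \varepsilon^u-G(y,\omega)\big)\in D^2.$$

Define $T_\varepsilon z=z^+=(u^+,w^+,f^+)\in Z$ by

$$(u^+,w^+):=(\bar u,\bar w)+R(f-\bar f,0)+e(z,\varepsilon),\tag{3.2a}$$

$$f^+:=P\big(f-\tau(\gamma f-w^+-\varepsilon^f)\big).\tag{3.2b}$$

Subtracting the equations for $\bar z$ from (2.1a,b) gives exactly (2.4) with

$$g=f-\bar f+\varepsilon^q-(y\cdot\nabla)y,\qquad h=\varepsilon^u-G(y,\omega).$$

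Thus (2.1a,b) is equivalent to $(u^+,w^+)=(u,w)$. When this holds, the variational characterization of $P$ shows that (2.1c) is equivalent to $f^+=f$. Hence the solutions of (2.1) in $Z$ are precisely the fixed points of $T_\varepsilon$. In particular, $T_0\bar z=\bar z$.

*Step 2: the contraction estimate.* Fix $\theta>0$ with $\kappa+\theta\|R\|<1$, and give $Z$ the equivalent norm

$$\|z\|_\theta:=\theta\|(u,w)\|_{D^2}+\|f\|.$$

Let $K:=\{z\in Z;\ \|z-\bar z\|_\theta\le\sigma\}$, with $\sigma>0$ still to be chosen. Take $(z_i,\varepsilon_i)\in K\times Y$, $i=1,2$, and denote differences by brackets, e.g. $[f]:=f_1-f_2$ and $[z^+]:=T_{\varepsilon_1}z_1-T_{\varepsilon_2}z_2$. We have $[G(y,\omega)]=G([y],\omega_1)+G(y_2,[\omega])$, and similarly for $(y\cdot\nabla)y$. Hence (1.6) yields

$$\|[e]\|_{D^2}\le C\big(\sigma\|[z]\|_\theta+\|[\varepsilon]\|_Y\big),$$

with $C$ independent of $\sigma$.

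By (3.2a), $[w^+]=R_2([f],0)+[e_w]$, where $e_w$ is the second component of $e$. The two arguments of $P$ in (3.2b) therefore differ by $(I-\tau A)[f]+\tau[e_w]+\tau[\varepsilon^f]$. Since $P$ is nonexpansive, we obtain

$$\begin{aligned}\|[f^+]\|&\le\kappa\|[f]\|+\tau\|[e]\|_{D^2}+\tau\|[\varepsilon^f]\|,\\ \|[(u^+,w^+)]\|_{D^2}&\le\|R\|\,\|[f]\|+\|[e]\|_{D^2}.\end{aligned}$$

Adding $\theta$ times the second inequality to the first gives

$$\|[z^+]\|_\theta\le\lambda\|[z]\|_\theta+C_0\|[\varepsilon]\|_Y,\qquad\lambda:=\kappa+\theta\|R\|+C_0\sigma,\tag{3.3}$$

with $C_0$ independent of $\sigma$. We fix $\sigma$ so small that $\lambda<1$.

*Step 3: conclusion.* Let $C_0\|\varepsilon\|_Y\le(1-\lambda)\sigma$. By (3.3) and $T_0\bar z=\bar z$, the mapping $T_\varepsilon$ is a contraction of $K$ into itself. It has a unique fixed point $z_\varepsilon\in K$, and $z_0=\bar z$. Applied to two fixed points, (3.3) gives

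$$\|z_{\varepsilon_1}-z_{\varepsilon_2}\|_\theta\le\frac{C_0}{1-\lambda}\,\|\varepsilon_1-\varepsilon_2\|_Y,$$

which is (3.1) by the equivalence of the norms. Finally, take any $\rho_2>0$ with $B_Z(\bar z,\rho_2)\subset K$, and put $\rho_1:=\min\{(1-\lambda)\sigma/C_0,\ \rho_2/\ell\}$. ∎

**Remark 3.2** The assumptions (1.2) and (1.3) entered only through the closedness and convexity of $\mathcal F_{\rm ad}$ and through the Lax-Milgram step in Lemma 2.2. In Theorem 3.1, they can therefore be replaced by two weaker requirements: $\mathcal F_{\rm ad}\subset H$ is closed and convex, and $y\mapsto a(y,\cdot)$ is an isomorphism of $V$ onto $V^*$. The transposed operator is then an isomorphism as well, and the proof is unchanged.

It remains to derive the two consequences stated as Corollaries 3.5 and 3.6 by Roubíček and Tröltzsch (2003). The first rests on the increment formula of Málek and Roubíček (1999), which we re-derive in (3.6).

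**Corollary 3.3** *Under the assumptions of Theorem 3.1, let $\rho_2$ be sufficiently small and $\varepsilon\in B_Y(0,\rho_1)$. Then*

$$J_\varepsilon(\tilde u,\tilde f)\ge J_\varepsilon(u_\varepsilon,f_\varepsilon)+\frac\delta4\|\tilde f-f_\varepsilon\|^2\tag{3.4}$$

*for all pairs $(\tilde u,\tilde f)$ feasible for $(\mathfrak P_\varepsilon)$ with $\|\tilde f-f_\varepsilon\|\le\rho_2$. Thus $(u_\varepsilon,f_\varepsilon)$ is a local solution of $(\mathfrak P_\varepsilon)$. It is the only one that, together with its adjoint state from (2.1b), lies in $B_Z(\bar z,\rho_2)$.*

**Proof.** Let $(u,w,f)\in B_Z(\bar z,\rho_2)$ satisfy (2.1a,b), and let $(u+U,f+F)$ be feasible with $\|F\|\le\rho_2$. Constants below are independent of these data and of small $\rho_2$. With $y=u-\bar u$, the difference of the two state equations reads

$$a(U,v)+b(y+U,U,v)+b(U,y,v)=(F,v)\qquad\forall v\in V.\tag{3.5}$$

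Comparing (3.5) for $v=w$ with (2.1b) for $v=U$ gives $(u-u_{\rm d}-\varepsilon^u,U)=b(U,U,w)-(F,w)$. Expanding $J_\varepsilon$, we get

$$J_\varepsilon(u+U,f+F)-J_\varepsilon(u,f)=(\gamma f-w-\varepsilon^f,F)+\tfrac12Q_w(U,F).\tag{3.6}$$

The choice $v=U$ in (3.5) gives $(\mu-N_4^2\rho_2)\|U\|_V\le N_2\|F\|$, hence $\|U\|_V\le C\|F\|$. Let $U_0:=R_1(F,0)$. Subtracting its equation from (3.5) and testing by $U-U_0$, we get $\|U-U_0\|_V\le C\rho_2\|F\|$. Since also $\|w-\bar w\|_V\le\rho_2$, it follows from (1.4) and (SSC) that

$$Q_w(U,F)\ge Q_{\bar w}(U_0,F)-C\rho_2\|F\|^2\ge\frac\delta2\|F\|^2$$

for small $\rho_2$. For $(u,w,f)=z_\varepsilon$, this inequality, (3.6) and (2.1c) prove (3.4).

Conversely, suppose that $(u,f)$ is a local solution. Take $\tilde f\in\mathcal F_{\rm ad}$ and $F=t(\tilde f-f)$ with small $t>0$. By Leray's theorem, (2.1a) has at least one solution in $V$ for every force in $H$, see Temam (1979), Chap. II, Thm. 1.2. So a corresponding $U$ exists, and $\|U\|_V=O(t)$ by the above. Now (3.6) yields

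$$0\le t(\gamma f-w-\varepsilon^f,\tilde f-f)+O(t^2).$$

Hence (2.1c) holds, and $(u,w,f)=z_\varepsilon$ by Theorem 3.1. ∎

**Corollary 3.4** *Under the assumptions of Theorem 3.1, let $2<r\le\infty$ in (1.3). Then the conclusion of the theorem also holds with $Y_r:=H^2\times L^r(\Omega;\mathbb R^n)$ and $Z_r:=D^2\times L^r(\Omega;\mathbb R^n)$ in place of $Y$ and $Z$.*

**Proof.** For a nonzero $\varphi\in C_0^\infty(\Omega)$, the pair $(y,k)=(0,\nabla\varphi)$ is allowed in (2.3). Hence $\gamma\ge\delta>0$.

Take two solutions $z_i=z_{\varepsilon_i}$ from Theorem 3.1 and a measurable set $E\subset\Omega$. The controls $f_1-\chi_E[f]$ and $f_2+\chi_E[f]$ are admissible. Inserting them into the respective inequalities (2.1c) and adding, we get

$$\int_E\big(\gamma[f]-[w]-[\varepsilon^f]\big)\cdot[f]\,{\rm d}x\le0.$$

Since $E$ is arbitrary, $\gamma|[f]|\le|[w]|+|[\varepsilon^f]|$ almost everywhere. With $D\subset L^\infty$ and (3.1), this gives $\|[z]\|_{Z_r}\le C\|[\varepsilon]\|_{Y_r}$.

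The embeddings $Y_r\subset Y$ and $Z_r\subset Z$ are continuous, and $\bar z\in Z_r$ by (1.3). Uniqueness in any sufficiently small $Z_r$-ball around $\bar z$ is therefore inherited from Theorem 3.1. By the last estimate, $z_\varepsilon$ lies in this ball once $\|\varepsilon\|_{Y_r}$ is small enough. ∎

## References

CASAS, E., MATEOS, M. and RAYMOND, J.-P. (2007) Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier-Stokes equations. *SIAM J. Control Optim.* **46**, 952–982.

CATTABRIGA, L. (1961) Su un problema al contorno relativo al sistema di equazioni di Stokes. *Rend. Sem. Mat. Univ. Padova* **31**, 308–340.

DAFERMOS, S. (1988) Sensitivity analysis in variational inequalities. *Math. Oper. Res.* **13**, 421–434.

DOMÍNGUEZ CORELLA, A., JORK, N., NEČASOVÁ, Š. and SIMON, J.S.H. (2024) Stability analysis of the Navier-Stokes velocity tracking problem with bang-bang controls. *J. Optim. Theory Appl.* **201**, 790–824.

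GALDI, G.P. (1994) *An Introduction to the Mathematical Theory of the Navier-Stokes Equations*, Vol. I. Springer, New York.

GAUGER, N., GRIEWANK, A., HAMDI, A., KRATZENSTEIN, C., ÖZKAYA, E. and SLAWIG, T. (2012) Automated extension of fixed point PDE solvers for optimal design with bounded retardation. In: *Constrained Optimization and Optimal Control for Partial Differential Equations*, Springer, Basel.

JORK, N.A., OSMOLOVSKII, N.P. and VELIOV, V.M. (2024) Strong metric (sub)regularity in optimal control. arXiv:2409.19452.

LIONS, J.-L. and STAMPACCHIA, G. (1967) Variational inequalities. *Comm. Pure Appl. Math.* **20**, 493–519.

MALANOWSKI, K. and TRÖLTZSCH, F. (2000) Lipschitz stability of solutions to parametric optimal control for elliptic equations. *Control and Cybernetics* **29**, 237–256.

MÁLEK, J. and ROUBÍČEK, T. (1999) Optimization of steady flows for incompressible viscous fluids. In: *Applied Nonlinear Analysis* (A. Sequeira, H. Beirão da Veiga and J.H. Videman, eds.), Plenum Press, New York, 355–372.

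QUI, N.T. and WACHSMUTH, D. (2017) Full stability for a class of control problems of semilinear elliptic partial differential equations. arXiv:1710.07488.

ROBINSON, S.M. (1980) Strongly regular generalized equations. *Math. Oper. Res.* **5**, 43–62.

ROUBÍČEK, T. and TRÖLTZSCH, F. (2003) Lipschitz stability of optimal controls for the steady-state Navier-Stokes equations. *Control and Cybernetics* **32**, 683–705.

TEMAM, R. (1979) *Navier-Stokes Equations. Theory and Numerical Analysis.* North-Holland, Amsterdam.

WACHSMUTH, D. (2005) Regularity and stability of optimal controls of nonstationary Navier-Stokes equations. *Control and Cybernetics* **34**, 387–410.

YEN, N.D. (1995) Hölder continuity of solutions to a parametric variational inequality. *Appl. Math. Optim.* **31**, 245–255.
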